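\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{claim}{Claim}

\newcommand{\BF}[1]{\textbf{#1}}

\title{Short proofs for the possible values of the entropy of undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gadouleau proved that, for every positive integer $k$, the entropy of finite undirected graphs takes only finitely many values in $[0,k]$, and he listed the values in $[0,4]$. We give simpler proofs of both results. One application of Hall's theorem shows that every finite simple graph of entropy $H$ has an induced subgraph with the same entropy and at most $2H$ vertices. This lowers the bound on the number of values in $[0,k]$ from $O(2^{6k^2})$ to $2^{(k-1)(2k-1)}+1$. It also reduces the list to graphs on at most seven vertices, which we treat by hand.
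\end{abstract}

\section{Introduction}

\subsection{Fixed points, network coding and entropy}

A \BF{finite dynamical system} on a graph $G$ gives each vertex a state from an alphabet of size $q$, together with a rule which updates that state from the states of its neighbours. The \BF{$q$-guessing number} of $G$ is the base $q$ logarithm of the largest number of fixed points of such a system, and its supremum over $q$ is the \BF{entropy} $H(G)$. Riis introduced these quantities, for digraphs, in order to study the solvability of network coding problems \cite{Rii07, Rii07a}. In distributed storage the entropy is known as the \BF{storage capacity} \cite{Maz15, MMV17}.

\subsection{The values of the entropy}

The entropy need not be an integer: for the pentagon it is $5/2$ (see \cite{CM11}). Gadouleau \cite{Gad15} showed that on undirected graphs it nevertheless takes only $O(2^{6k^2})$ values up to $k$. He considers a smallest graph whose entropy has a given fractional part, and splits it along a maximum matching. If too many vertices are unmatched, an inductive lemma based on Hall's theorem produces a \BF{crown}, that is, an independent set into which its neighbourhood can be matched. Removing the crown and its neighbourhood changes the entropy by an integer. The surviving graphs are then counted according to their matching number.

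The closest later work is due to Haviv \cite{Hav25}. Using the crown decomposition theorem of Chor, Fellows and Juedes \cite{CFJ04}, he reduces the question whether the $q$-guessing number is at least $k \ge 1$ to a graph on at most $3k-3$ vertices. His aim is algorithmic, but the reduction does not depend on $q$, so it gives a second proof of finiteness.

Our proof keeps the inequality behind the removal of a crown, but uses it to delete a single vertex without changing the entropy. We apply Hall's theorem once, to the whole graph. Either it exhibits such a vertex, or it gives a permutation which moves every vertex to a neighbour, and then the entropy is at least half the number of vertices. There is no preliminary maximum matching, no separate existence theorem for crowns, and no integer shift to keep track of. The resulting bound of $2H(G)$ vertices is sharp, and the count takes one line.

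The combinatorial ingredients are classical. Applying Hall's theorem to the whole graph, and passing from a set $A$ to $A \setminus N(A)$, is the usual route to Tutte's theorem on perfect $2$-matchings \cite{Tut53}. For vertex covers, the factor two appears in the work of Erd\H{o}s and Gallai \cite{EG61} and Hajnal \cite{Haj65} on critical graphs, and in the theorem of Nemhauser and Trotter \cite{NT75}. Our contribution is to use these ideas for the entropy.

The same permutation shortens the proof of Gadouleau's second result, the list of values up to four. The proof in \cite{Gad15} uses the theory of perfect graphs, and rests on upper bounds for six graphs which are reported without their derivation. We need no perfect graphs and only two such bounds, both proved below.

\subsection{Outline}

Section \ref{sec:background} gives the definitions and the elementary properties that we use. Section \ref{sec:results} proves the finiteness theorem, and then derives the values up to four.

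\section{Background} \label{sec:background}

All graphs $G = (V,E)$ are finite and simple, and $n = |V|$. We write $N(v)$ for the neighbourhood of a vertex, $N(S) = \bigcup_{v \in S} N(v)$, and $G - S$ for the subgraph induced by $V \setminus S$. Note that $N(S)$ may meet $S$.

Let $Q$ be an alphabet of size $q \ge 2$. A \BF{code} on $G$ is a nonempty set $X \subseteq Q^V$ such that, for every vertex $v$, any two words of $X$ which agree on $N(v)$ also agree on $v$. Equivalently, there are functions $f_v$ such that $x_v = f_v(x_{N(v)})$ for all $x \in X$ and $v \in V$; that is, $X$ consists of fixed points of one dynamical system on $G$. Hence
$$
	H(G) = \sup \log_q |X|,
$$
where the supremum is over all alphabets and all codes on $G$. The graph with no vertices has entropy $0$.

We use three standard properties:
\begin{align}
	H(G-S) \le H(G) &\le H(G-S) + |S| && \text{for any } S \subseteq V, \label{eq:delete}\\
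	H(G) &= H(G-v) && \text{for any isolated vertex } v, \label{eq:isolated}\\
	H(G) &\ge H(G-K) + |K| - 1 && \text{for any nonempty clique } K. \label{eq:clique}
\end{align}
For \eqref{eq:delete}, a code on $G-S$ extends to $G$ by constants, while a code on $G$ splits, according to the value of $x_S$, into at most $q^{|S|}$ codes on $G-S$. For \eqref{eq:isolated}, every code is constant at an isolated vertex. For \eqref{eq:clique}, take $Q = \mathbb{Z}_q$ and extend each word of a code on $G-K$ by all the words on $K$ with sum zero.

Say that $A \subseteq V$ is \BF{matchable} if there is an injection $\sigma : A \to V$ with $\sigma(v) \in N(v)$ for all $v \in A$. \BF{Hall's theorem} \cite{Hal35}, for the family of sets $(N(v))_{v \in A}$, states that $A$ is matchable if and only if $|N(S)| \ge |S|$ for all $S \subseteq A$.

The remaining facts are needed only for the values up to four. Given a code $X$, choose $x \in X$ uniformly at random and let $h(S)$ be the Shannon entropy of $x_S$ in base $q$. Then $h(V) = \log_q |X|$, and for all $S, T \subseteq V$ and $v \in V$,
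\begin{gather*}
	0 \le h(S) \le |S|, \qquad h(S) + h(T) \ge h(S \cup T) + h(S \cap T),\\
	h(S \cup \{v\}) = h(S) \quad \text{if } N(v) \subseteq S.
\end{gather*}
In particular, $h(S) = h(V)$ whenever $V \setminus S$ is independent.

\section{Main results} \label{sec:results}

Let $\mathcal{H}$ be the set of entropies of finite simple graphs, and let $\gamma_n$ be the number of graphs on $n$ vertices up to isomorphism.

\begin{theorem} \label{th:finite}
Every finite simple graph $G$ has an induced subgraph with the same entropy and at most $2H(G)$ vertices. Consequently, for every positive integer $k$,
$$
	|\mathcal{H} \cap [0,k)| \le \gamma_{2k-1} \le 2^{(k-1)(2k-1)}.
$$
\end{theorem}

Call $G$ \BF{critical} if $H(G-v) < H(G)$ for every vertex $v$.

\begin{lemma} \label{lem:critical}
If $G$ is critical, then $V$ is matchable.
\end{lemma}

\begin{proof}
Otherwise, let $A$ be a minimal unmatchable set and let $B = N(A)$. By Hall's theorem and minimality, $|B| < |A|$. All the neighbours of $A \setminus B$ lie in the smaller set $B \setminus A$, so $A \setminus B$ is unmatchable too. By minimality, $A$ and $B$ are therefore disjoint.

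Pick $a \in A$. Since $A \setminus \{a\}$ is matchable and $|B| < |A|$, there are $|B|$ disjoint edges which pair $A \setminus \{a\}$ with $B$. The vertices of $A$ are isolated in $G-B$. Using \eqref{eq:delete}, then \eqref{eq:isolated}, and then \eqref{eq:clique} for each of these edges, we get
$$
	H(G) \le |B| + H(G-B) = |B| + H(G - (A \cup B)) \le H(G-a),
$$
so $G$ is not critical.
\end{proof}

The last display is the crown inequality of \cite[Lemma 3.3]{Gad15} and \cite[Lemma 3.3]{Hav25}. The next lemma is a special case of the fractional clique cover bound \cite{CM11}.

\begin{lemma} \label{lem:half}
If $V$ is matchable, then $H(G) \ge n/2$.
\end{lemma}

\begin{proof}
The injection $\sigma : V \to V$ is a permutation. For each $y \in \{0,1\}^V$, form the word $x_v = (y_v, y_{\sigma(v)})$. The two bits of $x_v$ also appear at the neighbours $\sigma^{-1}(v)$ and $\sigma(v)$, respectively. We thus have a code of $2^n$ words over four letters.
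\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
A smallest induced subgraph with entropy $H(G)$ is critical, so by the two lemmas it has at most $2H(G)$ vertices. If $H(G) < k$, we can add isolated vertices until it has exactly $2k-1$. Finally, $\gamma_{2k-1} \le 2^{\binom{2k-1}{2}}$.
\end{proof}

Disjoint unions of edges show that the factor two cannot be lowered. Theorem \ref{th:finite} also implies the explicit estimate of \cite[Theorem 3.1]{Gad15}, namely
$$
	|\mathcal{H} \cap [k-1,k]| \le s_k := \sum_{h=1}^k \sum_{m = \lfloor h/2 \rfloor}^{h-1} 2^{2m(3m-2)} \qquad (k \ge 2),
$$
even with $[0,k]$ in place of $[k-1,k]$. Indeed, $s_2 = 5 = 1 + \gamma_3$, and for $k \ge 3$ the first and last terms give $s_k \ge 1 + 2^{(k-1)(6k-10)} \ge 1 + 2^{(k-1)(2k-1)}$. The estimate is printed in \cite{Gad15} for $k=1$ as well. There one endpoint must be left out, since $s_1 = 1$ and $\mathcal{H} \cap [0,1] = \{0,1\}$; Theorem \ref{th:finite} gives this corrected form.

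Both lemmas use the symmetry of adjacency, so the argument does not answer the corresponding question for digraphs \cite[Question 3.4]{Gad15}.

We turn to the smallest values. Following \cite{Gad15}, let $G_1$ be the graph formed by a triangle $a_1a_2a_3$ and three paths $a_i b_i c$ to a common vertex $c$; see Figure \ref{fig:graphs}.

\begin{theorem}[Gadouleau \cite{Gad15}] \label{th:values}
We have $\mathcal{H} \cap [0,4] = \{0, 1, 2, 5/2, 3, 7/2, 11/3, 4\}$. Among connected simple graphs, only $C_5$ has entropy $5/2$ and only $G_1$ has entropy $11/3$.
\end{theorem}

A \BF{pentagonal partition} of $G$ is a partition of $V$ into sets $V_1, \dots, V_5$ such that every edge joins two cyclically consecutive sets. The usual argument for the pentagon (see \cite{CM11} and \cite[Section 5.2.1]{MMV17}) applies unchanged to such partitions.

\begin{lemma} \label{lem:pentagonal}
If $G$ has a pentagonal partition, then $H(G) \le n/2$.
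\end{lemma}

\begin{proof}
Write $h(13)$ for $h(V_1 \cup V_3)$, and so on. For any code on $G$,
\begin{align*}
	n \ge h(13) + h(24) + h(5) &= h(123) + h(234) + h(5)\\
	&\ge h(1234) + h(23) + h(5) \ge h(1234) + h(235) = 2h(V). \qedhere
\end{align*}
\end{proof}

\begin{lemma} \label{lem:G1}
$H(G_1) = 11/3$.
\end{lemma}

\begin{proof}
The lower bound comes from the fractional clique cover in \cite{Gad15}. Take twelve bits $r_i, s_i, t_i, z_i$ ($1 \le i \le 3$) with $t_1 + t_2 + t_3$ even, and put
$$
	x_{a_i} = (r_i, s_i, t_i), \qquad x_{b_i} = (r_i, s_i, z_i), \qquad x_c = (z_1, z_2, z_3).
$$
This is a code of $2^{11}$ words over eight letters.

For the upper bound, consider any code on $G_1$ and the sets
$$
	R = \{b_1, b_2, b_3, c\}, \qquad S = \{a_1, a_2, b_1, b_2, c\}, \qquad T = \{a_1, a_3, b_1, b_3, c\}.
$$
Since $N(c) = \{b_1,b_2,b_3\}$ and $N(b_i) = \{a_i, c\}$, each of $h(R)$, $h(S)$, $h(T)$ is at most $3$. In each line below, the union of the two sets on the left has an independent complement, so
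\begin{align*}
	h(R) + h(S) &\ge h(V) + h(\{b_1, b_2, c\}),\\
	h(\{b_1, b_2, c\}) + h(T) &\ge h(V) + h(\{b_1, c\}),\\
	h(\{b_1, c\}) + h(\{a_2, a_3\}) &\ge h(V).
\end{align*}
Adding these gives $3h(V) \le 3 + 3 + 3 + 2 = 11$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:values}]
All the listed values occur. Properties \eqref{eq:delete}--\eqref{eq:clique} give $H(K_n) = n-1$. The cycles $C_5$ and $C_7$ have pentagonal partitions, so their entropies are $5/2$ and $7/2$ by Lemmas \ref{lem:half} and \ref{lem:pentagonal}. Lemma \ref{lem:G1} gives $11/3$.

Conversely, every value is attained by a critical graph. Let $G$ be critical, with $H(G) < 4$ not an integer. By Lemmas \ref{lem:critical} and \ref{lem:half}, $V$ is matchable and $H(G) \ge n/2$. Thus $n \le 7$.

\begin{claim}
If $n \le 6$, then $G = C_5$ or $H(G) = 7/2$.
\end{claim}

\begin{proof}
Let $\alpha$ be the independence number of $G$. By \eqref{eq:delete} and \eqref{eq:isolated}, $H(G) \le n - \alpha$. This is strict because $H(G)$ is not an integer, so $\alpha < n/2 \le 3$. As $G$ is not complete, $\alpha = 2$ and $H(G) < n-2$. By \eqref{eq:clique}, $V$ cannot be split into two cliques. The complement of $G$ is therefore triangle-free and not bipartite. It contains an induced pentagon, and hence so does $G$.

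If $n = 5$ we are done. Otherwise let $u$ be the sixth vertex; then $H(G) \le 7/2$ by \eqref{eq:delete}. The non-neighbours of $u$ on the pentagon form a clique, so $u$ is adjacent to some vertex $v$ of the pentagon and to both of its neighbours there. Given a code on the pentagon over $\mathbb{Z}_q$, replace $x_v$ by all the pairs $(x'_u, x'_v)$ with sum $x_v$. The two neighbours see both summands, while each of $u$ and $v$ can compute the sum and sees the other summand. This is a code on $G$ with $q$ times as many words, so $H(G) \ge 7/2$.
\end{proof}

From now on $n = 7$, so that $H(G) \ge 7/2$. By \eqref{eq:clique} and $H(G) < 4$,
\begin{equation} \label{eq:forbidden}
	V \text{ cannot be partitioned into a triangle and two edges.}
\end{equation}
A permutation which moves every vertex to a neighbour has no fixed point, and \eqref{eq:forbidden} excludes the cycle types $3+4$ and $3+2+2$. Hence $G$ contains either a $7$-cycle, or a $5$-cycle and an edge disjoint from it.

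\begin{claim}
If $G$ contains a $7$-cycle, then $H(G) = 7/2$.
\end{claim}

\begin{proof}
Label the cycle by $\mathbb{Z}_7$. By \eqref{eq:forbidden}, no vertex $i$ is adjacent to $i+2$, nor to both $i+3$ and $i+4$. The chords thus form a matching in the cycle $(0,3,6,2,5,1,4)$. Every maximal matching of that cycle misses exactly one vertex, so after a rotation all the chords are among $36$, $25$, $14$. Then $\{0\}, \{1\}, \{2,4\}, \{3,5\}, \{6\}$ is a pentagonal partition, and Lemma \ref{lem:pentagonal} applies.
\end{proof}

\begin{claim}
If $G$ contains no $7$-cycle, then $G = G_1$ or $H(G) = 7/2$.
\end{claim}

\begin{proof}
Label the $5$-cycle by $\mathbb{Z}_5$ and let $uv$ be the disjoint edge. By \eqref{eq:forbidden}, the cycle has no chord. Let $P_u$ and $P_v$ be the neighbourhoods of $u$ and $v$ on the cycle, with $|P_u| \le |P_v|$. If $P_u$ is empty, then $H(G) \le 1 + H(G-v) = 1 + H(C_5) = 7/2$.

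Otherwise we may assume that $0 \in P_u$. A vertex of $P_u$ and a vertex of $P_v$ are never equal, by \eqref{eq:forbidden}, and never adjacent, as there is no $7$-cycle. Hence $P_v \subseteq \{2,3\}$. If $P_v = \{2,3\}$, then $P_u = \{0\}$ and $G = G_1$. If not, then $P_u = \{0\}$ and, up to reflection, $P_v = \{2\}$. In that case $\{0\}, \{1\}, \{2\}, \{3,v\}, \{4,u\}$ is a pentagonal partition.
\end{proof}

The three claims give the list of values. They also show that a graph of entropy $5/2$ or $11/3$ contains an induced $C_5$ or $G_1$, respectively. Deleting any vertex from $C_5$ or $G_1$ leaves a graph with a perfect matching. A connected graph with a further vertex would therefore have a matching of size $3$ or $4$, respectively, which \eqref{eq:clique} rules out.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={draw,circle,inner sep=0pt,minimum size=7mm}]
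	\node (c) at (0,0) {$c$};
	\foreach \i in {1,2,3} {
		\node (a\i) at (-30+120*\i:2.4) {$a_\i$};
		\node (b\i) at (-30+120*\i:1.1) {$b_\i$};
		\draw (a\i) -- (b\i) -- (c);
	}
	\draw (a1) -- (a2) -- (a3) -- (a1);
\end{tikzpicture}
\hspace{2cm}
\begin{tikzpicture}[every node/.style={draw,circle,inner sep=0pt,minimum size=7mm}]
	\foreach \i in {0,...,6} { \node (v\i) at (90-51.43*\i:1.9) {$\i$}; }
	\draw (v0) -- (v1) -- (v2) -- (v3) -- (v4) -- (v5) -- (v6) -- (v0);
	\draw (v1) -- (v4);
	\draw (v2) -- (v5);
	\draw (v3) -- (v6);
\end{tikzpicture}
\caption{The graph $G_1$, and the $7$-cycle with the three chords of Claim 2.} \label{fig:graphs}
\end{figure}

\end{document}
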